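# Sharp Thresholds for Multilateration from Adjacency Information in Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of nodes needed to multilaterate a network from adjacency information is at least its metric dimension, and the two agree when the diameter is at most two. We determine how far this agreement extends in random networks. In a Stochastic Block Model with a fixed number of linear-size communities and comparable edge probabilities, it holds with high probability once every pair of nodes expects $\ln n+2\ln\ln n+\omega(1)$ common neighbors. This is half of what diameter two requires, and it is best possible, including the second term. For $G_{n,p}$ with $(1/2+\varepsilon)\ln n\le np^2=O(\ln n)$, the two quantities differ with high probability by $g=e^{-np^2}\ln n/(2p^2)$, up to an error of at most $1+o(1+g)$. For several communities at this density, a linear program gives the exponent of the difference, provided that it and its dual have unique optima and the exponent is nonzero.

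**Key words.** adjacency dimension, Erdős–Rényi model, metric dimension, resolving set, sharp threshold, stochastic block model

**AMS subject classifications.** 05C80, 05C12, 60C05

## 1. Introduction

A sensor that reports its distance to a target is more informative than one that only detects targets next to it. It is less clear when the extra information allows even one sensor to be saved.

Let $G=(V,E)$ be a graph with distance matrix $\mathbf D$ and adjacency matrix $\mathbf A$, and let $\mathbf A^*$ be $\mathbf A$ with 2's on the diagonal. A set of columns *resolves* a matrix if the rows restricted to those columns are distinct, and $\beta(\cdot)$ denotes the least size of such a set. Then $\beta(\mathbf D)$ is the *metric dimension* of $G$ [8, 11], and $\beta(\mathbf A^*)$ is its *adjacency dimension* [9]. We study the gap
$$\Delta:=\beta(\mathbf A^*)-\beta(\mathbf D).$$
It is nonnegative, and it vanishes when $G$ has diameter at most two [4, 12].

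In the Stochastic Block Model (SBM), the $n$ nodes are split into a fixed number $c$ of communities $V_1,\dots,V_c$ of sizes $n_1,\dots,n_c$. Nodes of $V_i$ and $V_j$ are joined independently with probability $P(i,j)$, which may depend on $n$. Two such nodes expect about
$$m(i,j):=\sum_{l=1}^c n_lP(i,l)P(l,j)$$
common neighbors.

Tillquist and Lladser [12] base their treatment of the SBM on replacing $\mathbf D$ by $\mathbf A^*$. They show that nothing is lost with high probability (whp) if $m(i,j)\ge C\ln(n_in_j)$ with $C>1$, because the diameter is then at most two. In their experiments, they support the replacement by the small fraction of pairs at a larger distance.

For one community, Bollobás, Mitsche and Prałat [2] estimate the metric dimension of $G_{n,p}$ over a wide range of $p$. Their work has been extended to sequential queries [10] and to sparser graphs [3]; see [5] for the related identifying codes. When $np^2=\Theta(\ln n)$, the bounds of [2] are a constant factor apart and polynomially large in $n$. They imply that $\beta(\mathbf D)=o(\beta(\mathbf A^*))$ whp if $np^2=t\ln n$ with fixed $0<t<1/2$. For $1/2<t<2$ they do not decide whether $\Delta=0$, and we know of no earlier result that does.

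In this manuscript we locate the transition. For linear-size communities and edge probabilities of the same order, the condition $C>1$ can be replaced by $C>1/2$, and even by $m(i,j)-\ln n-2\ln\ln n\to\infty$ (Theorem 3.5). For $G_{n,p}$ with $(1/2+\varepsilon)\ln n\le np^2=O(\ln n)$, we compute $\Delta$ (Theorem 4.1) and find two thresholds (Corollary 4.2):

- Below $np^2=\ln n-\ln 2$, distances whp save at least one node.
- Above $np^2=\ln n+2\ln\ln n$, they whp save none.
- In between, either outcome can be made to hold whp by changing $np^2$ by $o(1)$.

With several communities, the number of pairs at distance greater than two does not determine the gap. Under a nondegeneracy assumption, Theorem 5.1 identifies the pairs that do.

Our proofs use the first and second moment methods. The closest precedents concern the domination number, and are due to Glebov, Liebenau and Szabó [6] and to Bohman, Warnke and Zhu [1]. The latter showed that, at our density, the edges between two candidate sets must be accounted for; Lemma 2.5 is a variant of their Poisson estimate. Two further difficulties arise here. Resolvability is not a product of conditions on single nodes, and distances depend on the whole graph. We address them with the standard devices of replacing variables one at a time and of restricting the count to solutions that are typical in a planted model.

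## 2. Adjacency Signatures

In what follows, $L:=\ln n$, $p:=P(1,1)$ and $\rho(i,j):=e^{-m(i,j)}$. A node used as an argument or subscript stands for its community. Unless stated otherwise we assume that, for some fixed $0<\varepsilon<1/10$ and all $i,j$,
$$n_i=\Theta(n),\qquad P(i,j)=\Theta\big(\sqrt{L/n}\big),\qquad m(i,j)\ge(1/2+\varepsilon)L. \tag{H}$$
The notation $\tilde O$ hides powers of $L$, and $C$ now denotes a constant that may change from line to line. All estimates are uniform over the sets and nodes involved. We fix $\eta>0$ sufficiently small in terms of the constants in (H). Two nodes are *far* if their distance exceeds two.

Let $R\subset V$ have $k$ nodes, of which $k_l$ lie in $V_l$. We call $(k_1,\dots,k_c)$ its *type*. The *signature* $\sigma(v)$ of $v\notin R$ is its set of neighbors in $R$, and $\nu_v$ is the law of $\sigma(v)$. Signatures are independent. The *excess* of $R$ is $n-k$ minus the number of distinct signatures, so $R$ resolves $\mathbf A^*$ exactly when its excess is zero.

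A node is *light* if $|\sigma(v)|\le1$, and *heavy* otherwise. Let $q_v:=\mathbb P(|\sigma(v)|\le1)$ and $q'_v:=\mathbb P(|\sigma(v)|=1)$, and define
$$s_i:=\sum_lk_lP(i,l),\qquad \mu(R):=\sum_in_iq_i,\qquad \lambda(R):=\frac{\mu(R)}{kL},$$
$$\theta_v:=\sum_{r\in R}\rho(v,r),\qquad \gamma(R):=\sum_{v\notin R}q_v\theta_v .$$
Roughly, $\gamma(R)$ is the expected number of far pairs between $R$ and the light nodes. Adding a node $r$ to $R$ replaces $q_i$ by
$$q_i-q_i'P(i,r). \tag{2.1}$$
In particular, $\lambda$ decreases, by a factor $1-O(p+1/k)$. We call $R$ *moderate* if $1/10\le\lambda(R)\le10$.

**Lemma 2.1.** *Let $R$ be moderate.*

1. *We have $k=\Theta(L/p)$, $\min_is_i=(1/2+o(1))L$ and $q'_v\sim q_v=O(Lp)$. Also $\theta_v=\tilde O(n^{-\varepsilon})$ and $\gamma=\tilde O(n^{1/2-\varepsilon})$.*
2. *For all $v$ and $x\subset R$, $\nu_v(x)\le(Cp)^{|x|+1}$. In at least one community, $\nu_v(x)=\Omega(p^{|x|+1})$ whenever $|x|\le2$.*
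3. *Given the adjacencies of $v$ to any $s$ nodes, $\sigma(v)$ lies in a prescribed family of at most $2n$ sets with probability at most $CLp\,e^{Csp}$.*
4. *$\sum_{|x|\ge1}\nu_u(x)\nu_v(x)=\tilde O(n^{-3/2})$ and $\sum_{|x|\ge2}\nu_u(x)\nu_v(x)=\tilde O(n^{-2})$.*

*Proof.* We have $s_i=\Theta(kp)$ and $q_i\le(1+2s_i)e^{-s_i}$, so $\lambda\ge1/10$ forces $kp=O(L)$. Then $\nu_i(\emptyset)\sim e^{-s_i}$ and $q_i'\sim s_ie^{-s_i}$. Next, $\lambda\le10$ forces $s_i\to\infty$, and so $\lambda=\Theta(e^{-\min s_i}/p)$. Hence $e^{-\min s_i}=\Theta(p)$, which gives parts 1 and 2.

For part 3, project the family onto the unprescribed coordinates. By part 2, the empty set, the singletons and at most $2n$ larger sets have total probability at most $Cpe^{Csp}(1+Ckp+Cnp^2)$. For part 4, the sets of size $j$ contribute at most $Cp^2(Ckp^2)^j$. ∎

Call a function $\Phi\ge0$ of some of the signatures *tame* if it has the following property. Whenever all its arguments but one are fixed, it is a constant multiple of a function $0\le\varphi\le1$ that equals $1$ outside a family of at most $2n$ sets. By Lemma 2.1(3), $\mathbb E\varphi=1-O(Lp)$. Consequently,
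$$\text{under the measure weighted by a tame }\Phi,\text{ each }\sigma(v)\text{ has law at most }2\nu_v. \tag{2.2}$$

For $U\subset V\setminus R$, let $Z(R,U)$ be the probability that the signatures of $U$ are distinct. Let $Z^\circ(R,U)$ be the probability that they are distinct and nonempty. We omit $U$ when $U=V\setminus R$. Both events have tame indicators, and
$$\text{deleting a node from }U\text{ multiplies }Z\text{ and }Z^\circ\text{ by factors in }[1,1+O(Lp)]. \tag{2.3}$$
We also use the Chernoff bound in the following form. If $Y$ is a sum of independent indicators and $y=o(\mathbb EY)$, then
$$\mathbb P(Y\le y)\le e^{-(1-o(1))\mathbb EY}. \tag{2.4}$$

**Lemma 2.2.** *If $R$ is moderate, then $\ln Z(R)\sim-\mu(R)$ and $Z(R)\sim Z^\circ(R)\sum_{z\notin R}\nu_z(\emptyset)$. The last sum is $\Theta(np)$.*

*Proof.* If the signatures are distinct, at most $k+1=o(\mu)$ nodes are light, so (2.4) bounds $Z(R)$ from above. For the lower bound, reveal the signatures one at a time. Given that the earlier ones are distinct, $\sigma(v)$ repeats one of them with probability at most $q_v+\tilde O(1/n)$, by (2.2) and Lemma 2.1(4). Finally,
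$$Z(R)=Z^\circ(R)+\sum_z\nu_z(\emptyset)\,Z^\circ\big(R,V\setminus(R\cup\{z\})\big),$$
so (2.3) and Lemma 2.1(2) give the remaining claims. ∎

The next result separates distinctness of signatures from farness. Split $V$ into sets $K$ and $W$. The *row* of $w\in W$ is its set of neighbors in $K$. For a graph $\Gamma$ on $K$ with $|\Gamma|$ edges, let $\chi_w$ indicate that the row of $w$ contains no edge of $\Gamma$.

**Lemma 2.3.** *Let $R,R'\subset K$ be moderate $k$-sets with $s:=|R\cap R'|\le10\eta k$. Let $\Phi,\Phi'$ be tame functions of the signatures of $W$ with respect to $R,R'$, respectively. If $|\Gamma|,|K|=O(n^{3/5})$, then*
$$\mathbb E\Big[\Phi\Phi'\prod_{w}\chi_w\Big]=\mathbb E\Phi\cdot\mathbb E\Phi'\cdot\prod_w\mathbb E\chi_w\cdot\exp\big(O(sn^{-1/4}+|\Gamma|L^2p)\big).$$
*The same holds with $R'$, $\Phi'$ and $s$ omitted. Moreover:*

1. *If $\Gamma$ is a union of disjoint stars of degree at most $n^{(1-\varepsilon)/2}$, then $\prod_w\mathbb E\chi_w\le\prod_{e\in\Gamma}\big((1+o(1))\rho(e)\big)$.*
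2. *If $\Gamma$ has maximum degree at most two, $|\Gamma|=\tilde O(n^{1/2-\varepsilon})$ and $|K|=\tilde O(\sqrt n)$, then $\prod_w\mathbb E\chi_w\sim\prod_{e\in\Gamma}\rho(e)$.*

*Proof.* Replace the rows, one at a time, by three independent copies, used in $\Phi$, $\Phi'$ and $\chi_w$, respectively. With the other rows fixed, one step replaces $\mathbb E[\varphi\varphi'\chi_w]$ by $\mathbb E\varphi\,\mathbb E\varphi'\,\mathbb E\chi_w$. All three means are $1-o(1)$.

A union bound over $\Gamma$ and Lemma 2.1(3) give
$$|\mathrm{Cov}(\varphi\varphi',\chi_w)|=|\mathrm{Cov}(1-\varphi\varphi',1-\chi_w)|=O(|\Gamma|p^2\cdot Lp).$$
Given the neighbors of $w$ in $R\cap R'$, the variables $\varphi$ and $\varphi'$ are independent, and their conditional means lie in $[1-CLpe^{Csp},1]$. There are no such neighbors except with probability $O(sp)$. Hence
$$|\mathrm{Cov}(\varphi,\varphi')|=O(sp\cdot L^2p^2e^{2Csp})=O(sn^{-5/4}),$$
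because $\eta$ is small. Multiplying over the rows proves the formula.

In case 1, different stars give independent conditions. With $d$ the maximum degree,
$$\mathbb E\chi_w\le\exp\Big(-(1-O(dp))\sum_{uv\in\Gamma}P(w,u)P(w,v)\Big).$$
In case 2, the Bonferroni inequalities give
$$\ln\mathbb E\chi_w=-\sum_{uv\in\Gamma}P(w,u)P(w,v)+O(|\Gamma|p^3+|\Gamma|^2p^4).$$
Both claims follow, since $\sum_{w\in W}P(w,u)P(w,v)=m(u,v)-O(|K|p^2)$ and $m(u,v)=O(L)$. ∎

We end the section with two elementary tools.

**Lemma 2.4.** *Condition finitely many independent random variables on being distinct, and let $Y$ be the number that lie in a set $\mathcal X$. Suppose that, before conditioning, $N$ of them give every $x\in\mathcal X$ probability at least $\alpha$. Then, for $0\le y\le\min\{N,|\mathcal X|\}$,*
$$(y+1)\,\mathbb P(Y=y+1)\ge(N-y)(|\mathcal X|-y)\,\alpha\,\mathbb P(Y=y).$$

*Proof.* Take an outcome with $Y=y$. Choose one of the $N$ variables that lies outside $\mathcal X$, and resample it. With probability at least $(|\mathcal X|-y)\alpha$ it takes an unused value in $\mathcal X$. There are at least $N-y$ choices of the variable, and each resulting outcome arises from at most $y+1$ choices. ∎

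**Lemma 2.5.** *Consider a matrix with $O(L/p)$ rows and columns, whose entries are independent Bernoulli variables with means $O(p)$. Some lines (rows or columns) have a list of forbidden patterns, consisting of the zero vector and some unit vectors. Suppose line $\ell$ is forbidden with probability $\alpha_\ell=O(Lp)$. Then no line is forbidden with probability at most $(1+o(1))\prod_\ell(1-\alpha_\ell)$.*

*Proof.* Sample the matrix, then resample each forbidden row conditionally on its being allowed. The result has the law of the matrix given that no row is forbidden. It suffices to show that it has no forbidden column with probability at most $(1+o(1))\pi_0$, where $\pi_0=e^{-O(L^2)}$ is the product of $1-\alpha_\ell$ over the columns.

More than $L^3$ rows are resampled with probability at most $e^{-L^3}=o(\pi_0)$. The first sample has exactly $b$ forbidden columns with probability at most $\pi_0(CL^2)^b$. Each of them stays forbidden unless a new row has a 1 in it. If at most $L^3$ rows are resampled, their joint law is at most twice the unconditioned law. So all $b$ columns receive a 1 with probability at most $2(CL^3p)^b$. The total is at most $\pi_0\big(1+o(1)+2\sum_{b\ge1}(CL^5p)^b\big)$. ∎

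## 3. Moment Bounds for the Stochastic Block Model

### 3.1. The first moment

We begin by comparing the value of the far pairs with the value of one more node.

Let $\mathcal G$ be the event that no node is far from more than $n^{(1-\varepsilon)/2}$ others. It holds whp. Indeed, whp every node $r$ has $(1+o(1))n_lP(r,l)$ neighbors in each $V_l$. Given such a neighborhood, the non-neighbors of $r$ are far from $r$ independently, each with probability at most $n^{-1/2-\varepsilon+o(1)}$, and the Chernoff bound applies.

**Lemma 3.1.** *If $R$ is moderate, then*
$$\mathbb P(\mathcal G,\text{ and }R\text{ resolves }\mathbf D\text{ but not }\mathbf A^*)\le Z(R)\big(e^{(1+o(1))\gamma(R)+o(1)}-1\big).$$

*Proof.* By Lemma 2.1(3), the excess is dominated by a binomial variable with mean $\tilde O(\sqrt n)$. It exceeds $n^{3/5}$ with probability at most $e^{-n^{3/5}}=o(Z(R))$, so we discard this case.

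Group the nodes outside $R$ by signature. If $R$ resolves $\mathbf D$, each group has at most one node that is far from no member of $R$. Choose a representative of each group, taking that node if it exists. Let $T\neq\emptyset$ be the set of non-representatives. Record the following data:

- the set $T$, and which of its nodes are light;
- for each $v\in T$, a node $r(v)\in R$ that is far from $v$;
- for each heavy $v\in T$, its representative.

On $\mathcal G$, the pairs $\{v,r(v)\}$ form a graph $\Gamma$ as in Lemma 2.3(1).

Fix such data, and let $K$ consist of $R$, $T$ and the recorded representatives. The nodes of $W=V\setminus K$ must have distinct signatures and satisfy $\chi_w=1$. By Lemma 2.3 and (2.3), this has probability at most $Z(R)\prod_{v\in T}\big((1+o(1))\rho(v,r(v))\big)$.

The signatures of $K\setminus R$ are independent of the rows of $W$. Each light $v\in T$ contributes a factor $q_v$. A representative shares a heavy signature with $j\ge1$ given nodes with probability at most $\tilde O(n^{-2})(Cp^3)^{j-1}$. With $\theta:=\max_v\theta_v$, the sum of these bounds over all data, including $T=\emptyset$, is at most
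$$Z(R)\prod_v\big(1+(1+o(1))q_v\theta_v\big)\cdot\Big(1+\sum_{j\ge1}(2n\theta)^j\,\tilde O(n^{-2})(Cp^3)^{j-1}\Big)^n.$$
The last factor is $\exp(\tilde O(\theta))=1+o(1)$. Subtracting the term $Z(R)$ for $T=\emptyset$ proves the lemma. ∎

Let $F(R)$ be $Z(R)$ times the number of sets with the type of $R$.

**Lemma 3.2.** *If $R$ is moderate and $r\notin R$, then*
$$\ln F(R)=\big(\tfrac12-\lambda(R)+o(1)\big)kL,\qquad \ln\frac{F(R\cup\{r\})}{F(R)}\sim b:=\sum_in_iq_iP(i,r)=\Theta(L^2).$$

*Proof.* There are $e^{(1/2+o(1))kL}$ sets of the type of $R$, so Lemma 2.2 gives the first claim. Adding $r$ changes this number by a factor $e^{O(L)}$. It therefore suffices to show that $\ln\big(Z(R\cup\{r\})/Z(R)\big)\sim b$.

If $R\cup\{r\}$ resolves $\mathbf A^*$, each group of equal $R$-signatures outside $R\cup\{r\}$ has at most one non-neighbor of $r$. The sum in the previous proof, with $P(v,r)$ in place of $\theta_v$, gives the upper bound. Here the edges at $r$ are independent of the signatures, so neither Lemma 2.3 nor $\mathcal G$ is needed.

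For the lower bound, let $T$ be a set of $f=\lfloor b\rfloor$ nodes outside $R\cup\{r\}$, and consider the following event. The nodes of $T$ are adjacent to $r$ and have distinct singleton signatures. The other nodes outside $R\cup\{r\}$ have distinct signatures, and the at most $k+1$ light ones among them are not adjacent to $r$.

These events are disjoint for different $T$, and each implies that $R\cup\{r\}$ resolves $\mathbf A^*$. Each has probability at least $Z(R)e^{-O(L)}\prod_{v\in T}q_v'P(v,r)$. The sum of the last product over $T$ is at least $((1-o(1))b)^f/f!=e^{(1-o(1))b}$. ∎

Let $k_0$ be the least size of a set with $\lambda\le1/2-\eta$. Call $R$ *critical* if $|R|\le k_0$ and $\lambda(R)\le4$. By (2.1), critical sets have $\lambda\ge1/2-\eta-o(1)$, so they are moderate. For $k\le k_0$, define
$$F_k:=\sum_RZ(R),\qquad F_k':=\sum_RZ(R)\big(e^{(1+o(1))\gamma(R)+o(1)}-1\big),$$
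where the sums run over critical $k$-sets and the error terms are those of Lemma 3.1.

Adding a node does not decrease $Z$, so double counting gives $(k+1)F_{k+1}\ge(n-k)F_k$. Together with Lemma 3.2, this yields
$$F_{k+1}\ge2F_k\quad(k<k_0),\qquad F_{k_0}\ge e^{\Omega(k_0L)}. \tag{3.1}$$

**Corollary 3.3.** *There is an event $\mathcal G'$ of probability $1-o(1)$ such that, for every $k\le k_0$,*
$$\mathbb P(\mathcal G',\ \beta(\mathbf A^*)\le k)\le F_k,\qquad \mathbb P(\mathcal G',\text{ some }k\text{-set resolves }\mathbf D\text{ but not }\mathbf A^*)\le F'_k.$$

*Proof.* By Lemmas 2.2 and 3.1, the probability that $\mathcal G$ holds and a given $k$-set with $3\le\lambda\le4$ resolves $\mathbf D$ is at most $n^{-2k}$. Hence whp no such set resolves $\mathbf D$. By (2.1), every set with $\lambda>4$ is contained in such a set. Let $\mathcal G'$ be the event that $\mathcal G$ holds and no set with $\lambda>4$ resolves $\mathbf D$, and apply the union bound. ∎

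### 3.2. The second moment

The next result shows that these first moment bounds are attained.

**Proposition 3.4.**

**(a)** *If $k\le k_0$ and $F_k\to\infty$, then $\beta(\mathbf A^*)\le k$ whp.*

**(b)** *Let $R_0$ be a critical $k$-set with $\gamma:=\gamma(R_0)\to\infty$ and $F(R_0)\ge e^{-(1-\delta)\gamma}$ for a fixed $\delta>0$. Then $\beta(\mathbf D)\le k$ whp.*

*Proof.* In case (a), let $\mathcal R$ be the family of critical $k$-sets and put $f:=0$. In case (b), let $\mathcal R$ be the family of sets with the type of $R_0$ and put $f:=\lfloor\gamma\rfloor=\tilde O(n^{1/2-\varepsilon})$.

**Step 1: certificates.** A *certificate* is a triple $(R,z,M)$. Here $R\in\mathcal R$, $M$ is a matching of $f$ pairs $(v,r)$ with $v\notin R$ and $r\in R$, and $z\notin R$ is a node not covered by $M$. Let $T$ consist of $z$ and the $f$ matched nodes outside $R$, and let $U:=V\setminus(R\cup T)$. Let $\mathcal E=\mathcal E(R,z,M)$ be the intersection of three events:

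- $\mathcal E_1$: $\sigma(z)=\emptyset$, and $|\sigma(v)|=1$ for the other $v\in T$.
- $\mathcal E_2$: the signatures of $U$ are distinct and nonempty.
- $\mathcal E_3$: no pair of $M$ has a common neighbor in $U$.

On $\mathcal E$, the excess of $R$ is at most $f$. Define
$$a(v,r):=q'_v\rho(v,r),\qquad a(M):=\prod_{e\in M}a(e),\qquad a(z,M):=\nu_z(\emptyset)a(M).$$
Lemma 2.3 and (2.3) give
$$\mathbb P(\mathcal E)\sim a(z,M)Z^\circ(R)=e^{-(1+o(1))\mu(R)}, \tag{3.2}$$
where the last step uses $a(z,M)=e^{-O((f+1)L)}$.

Let $S_i$ be the sum of $a(M)$ over matchings of size $i$, with $S_0=1$. In case (b), the weights $a(e)$ sum to $(1-o(1))\gamma$, and those at any one node sum to $\tilde O(n^{-\varepsilon})$. So $(i+1)S_{i+1}\ge(1-o(1))\gamma S_i$ for $i<f$. In both cases, therefore,
$$S_f\ge e^{(1-o(1))f},\qquad S_{f-i}\le2^iS_f. \tag{3.3}$$
By Lemma 2.2, the sum of $\mathbb P(\mathcal E)$ over all certificates is asymptotic to
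$$\Sigma:=S_f\sum_{R\in\mathcal R}Z(R).$$
We have $\Sigma\to\infty$ in case (a), and $\Sigma\ge e^{\delta f/2}$ in case (b).

Put $j_0:=\lfloor f/L^{3/2}\rfloor+1$. Call a certificate *good* if $\mathcal E$ holds together with the following two properties.

- (G1) $R$ resolves $\mathbf D$ and all pairs of $M$ are far. In case (b), there are also at most $(1+\xi)f$ far pairs $(u,r)$ with $u$ light and $r\in R$, where $\xi\to0$ sufficiently slowly.
- (G2) No critical $k$-set $R'$ with $j_0\le|R\setminus R'|\le(1-10\eta)k$ has excess at most $f$.

Let $X$ count the good certificates. It suffices to show that $X>0$ whp. Steps 2 and 3 show that (G1) and (G2) hold whp under $\mathbb Q:=\mathbb P(\,\cdot\mid\mathcal E)$, so that $\mathbb EX\sim\Sigma$.

**Step 2: property (G1).** Take rows with respect to $K=R\cup T$, and let $\Gamma=M$. Under $\mathbb Q$, three groups of variables are independent: the pairs inside $K$, the pairs inside $U$, and the rows of $U$.

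The rows are first conditioned individually on $\chi_w=1$ and $\sigma(w)\ne\emptyset$, and then jointly on having distinct signatures. The individual conditioning changes $\nu_w(x)$ by a factor $1+o(1)$ when $1\le|x|\le2$. By Lemma 2.1(2) and Lemma 2.4 with $y=0$,
$$\mathbb Q(\text{no node of }U\text{ has signature }\{r\})=O\big(1/(np^2)\big)=O(1/L). \tag{3.4}$$
The same holds with a node $u$ removed from $U$. Since $u$ can only take a signature that the others leave unused, $\mathbb Q(u\text{ is light})=O(q_u/L)$ for $u\in U$.

In case (a), $\mathcal E$ implies (G1), so consider case (b). The neighbor in $R$ of a node $v\in T\setminus\{z\}$ is any given node with probability $O(1/k)$. A pair $(v,r)\in M$ fails to be far only if that neighbor equals $r$ or is adjacent to $r$, or if $v$ and $r$ have a common neighbor in $T$. The expected number of failures is $O(f/k+fp+f^2p/k)=o(1)$.

Now let $u\notin R$ and $r\in R$ with $(u,r)\notin M$. Take $w\in U\setminus\{u\}$, and condition on everything except the row of $w$ and the pair $wu$. By Lemma 2.1(3), $w$ is a common neighbor of $u$ and $r$ with probability at least $(1-O(Lp))P(w,u)P(w,r)$. Multiplying over $w$ gives
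$$\mathbb Q\big(u\text{ is far from }r\mid\text{the signatures of }T\cup\{u\}\big)\le(1+o(1))\rho(u,r). \tag{3.5}$$
So the expected number of far pairs $(u,r)\notin M$ with $u$ light is $O(\gamma/L+f\max_u\theta_u)=o(f)$. Markov's inequality gives the bound in (G1).

Finally, any two nodes with equal signatures include a node $v$ with $(v,r)\in M$ for some $r$. This $r$ separates $v$ from the other node $u$, unless $u$ is also far from $r$. The expected number of such pairs $(v,u)$ is $O(f+f^2/k)=O(f)$. By (3.5), some pair is not separated with probability $O(fn^{-1/2})=o(1)$.

**Step 3: property (G2).** Write $J=R\setminus R'$, $J'=R'\setminus R$ and $j=|J|$. Let $\delta_0>0$ be a small constant.

Suppose first that $j_0\le j\le\delta_0/p$. By (3.4), whp at least $2k/3$ singletons are signatures of nodes of $U$. Condition on such an outcome for the light nodes of $U$ and their signatures. Let $\mathcal X$ consist of the sets $\{r,r'\}$ with $r\in J$, $r'\in R\setminus J$, and $\{r'\}$ one of these singletons. Then $|\mathcal X|\ge jk/2$.

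Apply Lemma 2.4 to the heavy nodes of $U$, with $N=\Theta(n)$ and $\alpha=\Theta(p^3)$. Note that $N|\mathcal X|\alpha=\Omega(jL^2)$. For $y:=\lceil\delta_1jL^2\rceil$ with $\delta_1>0$ a small constant, we get $\mathbb Q(Y=i+1)\ge2\mathbb Q(Y=i)$ for all $i<2y$. Hence $Y\ge y$ except with probability $2^{-y}$.

In that case, let $H$ consist of $y$ nodes with signatures $\{r,r'\}\in\mathcal X$, together with the nodes of $U$ that have the corresponding signatures $\{r'\}$. Then $|H|\le2y$, and $H$ has only $|H|-y$ distinct signatures with respect to $R\setminus J$. If $R'$ has excess at most $f$, then at least $y-j-f\ge y/2$ nodes of $H\setminus J'$ have a neighbor in $J'$.

Given all the signatures, these nodes have such a neighbor independently, each with probability at most $C\delta_0$. The probability in question is thus at most $2^{2y}(C\delta_0)^{y/2}\le2^{-y}$. There are at most $n^{2j}$ choices of $(J,J')$, and $\sum_{j\ge1}n^{2j}2^{1-\delta_1jL^2}=o(1)$.

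Suppose next that $\delta_0/p<j\le(1-10\eta)k$. If both $R$ and $R'$ have excess at most $f$, then at most $2(k+1+f)$ nodes outside $R\cup R'$ are light for one of them. Let $b_j$ be the least probability that a node has two or more neighbors in a given $j$-set. The expected number of nodes light for $R$ or $R'$ is at least $(1-o(1))(\mu(R)+b_j\mu(R'))$. By (2.4) and (3.2),
$$\mathbb Q(R'\text{ has excess at most }f)\le\exp\big(-b_j(\tfrac12-\eta)kL+o(kL)\big).$$
There are at most $2^k\binom nj\le\exp(jL/2+o(kL))$ choices of $R'$. If $j\le k/\sqrt L$, then $jL=o(kL)$ and $b_j=\Omega(1)$. Otherwise $b_j=1-o(1)$ and $j/2\le(1/2-5\eta)k$. The union bound is $e^{-\Omega(kL)}$ in both cases, which proves (G2).

**Step 4: two certificates with small overlap.** Let $(R,z,M)$ and $(R',z',M')$ have $s=|R\cap R'|\le10\eta k$. Primes refer to the second certificate. Let $\Gamma$ be the simple graph $M\cup M'$. We claim that
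$$\mathbb P(\mathcal E\cap\mathcal E')\le(1+o(1))\,\zeta_s\,\mathbb P(\mathcal E_1\cap\mathcal E_1')\,Z^\circ(R)Z^\circ(R')\prod_{e\in\Gamma}\rho(e), \tag{3.6}$$
where $\zeta_s=1$ for $s\le L^3$ and $\zeta_s=e^s$ otherwise.

Take $K=R\cup R'\cup T\cup T'$ and $W=V\setminus K$. The rows of $W$ are independent of $\mathcal E_1\cap\mathcal E_1'$. If $s>L^3$, keep only this event and the conditions on $W$. Then (3.6) follows from Lemma 2.3, since $Z^\circ(R,W)\le e^{O(L^2)}Z^\circ(R)$ by (2.3), and likewise for $R'$.

Now let $s\le L^3$. Put $B:=R'\setminus(R\cup T)$ and $B':=R\setminus(R'\cup T')$. Let $\mathcal O$ consist of $\emptyset$ and the singleton $R$-signatures of nodes of $W$. Define
$$\Phi:=\mathbf 1\{W\text{ has distinct nonempty }R\text{-signatures}\}\prod_{u\in B}\big(1-\nu_u(\mathcal O)\big),$$
and define $\mathcal O'$ and $\Phi'$ symmetrically. Both functions are tame, and their nonzero values are $e^{-O(L^2)}$. On $\mathcal E\cap\mathcal E'$, no node of $B$ has its $R$-signature in $\mathcal O$, and no node of $B'$ has its $R'$-signature in $\mathcal O'$.

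Condition on all pairs except those in $B\times B'$. Call $u\in B$ *exceptional* if it has a neighbor in $R\setminus B'=(R\cap R')\cup(R\cap T')$, and define exceptional nodes of $B'$ symmetrically.

The number of edges from $R\cap R'$ to $B\cup B'$ has mean $O(L^4)$. It is independent of $\mathcal E_1\cap\mathcal E'_1$ and of the rows of $W$. It exceeds $L^5$ with probability at most $e^{-L^5}$, which is negligible against the nonzero values of $\Phi\Phi'$. Otherwise, on $\mathcal E_1\cap\mathcal E'_1$, at most $L^5+2f$ nodes are exceptional.

Apply Lemma 2.5 to the matrix $B\times B'$, with the lists given by $\mathcal O$ and $\mathcal O'$ on the non-exceptional lines. A non-exceptional $u\in B$ has $\alpha_u\ge\nu_u(\mathcal O)-O((s+f+1)p^2)$, and similarly for $B'$. Both $k(s+f+1)p^2$ and $(L^5+2f)Lp$ tend to zero. Therefore
$$\mathbb P(\mathcal E\cap\mathcal E')\le(1+o(1))\,\mathbb P(\mathcal E_1\cap\mathcal E_1')\,\mathbb E\Big[\Phi\Phi'\prod_{w\in W}\chi_w\Big].$$

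By Lemma 2.3, it remains to show that $\mathbb E\Phi\le(1+o(1))Z^\circ(R)$. Take the nodes $u\in B$ one at a time. Replace the factor $1-\nu_u(\mathcal O)$ by the indicator that $\sigma(u)$ is nonempty and differs from the signatures of $W$ and of the nodes of $B$ already treated.

Every intermediate function is tame. By (2.2) and Lemma 2.1(4), under the measure weighted by it, the used signatures outside $\mathcal O$ have expected $\nu_u$-mass at most
$$n\,\tilde O(n^{-2})+k\,\tilde O(n^{-3/2})=\tilde O(1/n).$$
So each replacement multiplies the expectation by $1-\tilde O(1/n)$. Hence $\mathbb E\Phi\sim Z^\circ(R,W\cup B)\sim Z^\circ(R)$, by (2.3). This proves (3.6).

**Step 5: summation.** Condition on the pairs in $T\times R$. This affects the $R'$-signature of $v\in T'$ only if $v\in R\cup T$, and then it prescribes at most $10\eta k$ coordinates. Since $\eta$ is small, the probability of the condition that $\mathcal E'_1$ imposes on $v$ grows by a factor of at most $h:=n^{\varepsilon/4}$. Thus
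$$\mathbb P(\mathcal E_1\cap\mathcal E_1')\prod_{e\in\Gamma}\rho(e)\le a(z,M)\,a(z',M')\cdot h^{|T'\cap(R\cup T)|}\prod_{e\in M\cap M'}\rho(e)^{-1},$$
where $M\cap M'$ is the set of common unordered pairs.

Fix $R,z,M,R'$, and draw $(z',M')$ with probability proportional to $a(z',M')$. We show that the factor following $a(z,M)a(z',M')$ has mean at most $1+o(1)$.

Given $M'$, the node $z'$ lies in $R\cup T$ with probability $O(k/n)=o(1/h)$. The rest of the factor has the form $\prod_{e\in M'}(1+d(e))$ with $d\ge0$, and
$$\sum_ea(e)d(e)\le h\,|R\cup T|\max_vq_v\theta_v+2fh\max_vq_v=o(1).$$
By (3.3), $M'$ contains a given set $M_0$ of pairs with probability at most $(1+o(1))\prod_{e\in M_0}2a(e)$. Expanding the product shows that its mean is at most $(1+o(1))\exp\big(2\sum_ea(e)d(e)\big)=1+o(1)$.

If $R'$ is uniform within its type, then $\mathbb P(|R\cap R'|\ge s)\le\binom ks(Ck/n)^s\le(CL/s)^s$. So $\zeta_s$ also has mean $1+o(1)$. Pairs of certificates with $s\le10\eta k$ therefore contribute at most $(1+o(1))\Sigma^2$ to $\mathbb EX^2$.

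By (G2), all other pairs of good certificates have $|R\setminus R'|<j_0$. Given $R$, there are at most $n^{2(j_0-1)}=e^{o(f)}$ such sets $R'$. Given $R'$ and the graph, $z'$ is determined, and (G1) leaves at most $\binom{\lfloor(1+\xi)f\rfloor}{f}=e^{o(f)}$ choices of $M'$. Both counts equal $1$ when $f=0$. Hence
$$\mathbb EX^2\le(1+o(1))\Sigma^2+e^{o(f)}\,\mathbb EX=(1+o(1))(\mathbb EX)^2,$$
and Chebyshev's inequality completes the proof. ∎

### 3.3. Exactness of the adjacency bound

We can now halve the requirement in [12, Lemma 3.1]. The following statement does not assume (H).

**Theorem 3.5.** *Suppose that $n_i=\Theta(n)$ for all $i$, that $\max P(i,j)=O(\min P(i,j))$, and that*
$$\min_{i,j}m(i,j)-\ln n-2\ln\ln n\to\infty .$$
*Then $\beta(\mathbf D)=\beta(\mathbf A^*)$ whp.*

*Proof.* We first show that, under (H),
$$F_k'=o(F_k)\text{ uniformly in }k\le k_0\quad\Longrightarrow\quad\Delta=0\text{ whp}. \tag{3.7}$$
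Suppose $F'_k\le\xi F_k$ with $1/n\le\xi\to0$. Let $k^*$ be the least $k$ with $F_k\ge\xi^{-1/2}$, which exists by (3.1). Proposition 3.4(a) gives $\beta(\mathbf A^*)\le k^*$ whp. If also $\Delta>0$, then some set of size less than $k^*$ resolves $\mathbf D$ but not $\mathbf A^*$. By Corollary 3.3 and (3.1), this has probability at most $o(1)+\xi\sum_{k<k^*}F_k\le o(1)+2\xi^{1/2}$.

Passing to subsequences, we may assume that either $np^2/L\to\infty$ or (H) holds. In the first case, a union bound shows that whp there are no far pairs. In the second, every critical set has
$$\gamma\le\mu k\max\rho=O(nL^2\max\rho)=o(1),$$
and (3.7) applies. ∎

## 4. The Gap in Single Community Random Networks

For $G_{n,p}$, one more node is worth $\mu p$ in the exponent of the first moment, and the far pairs are worth $\gamma\sim\mu k\rho$. The gap is the ratio of the two.

**Theorem 4.1.** *Fix $\varepsilon,\delta>0$, and suppose that $(1/2+\varepsilon)\ln n\le np^2=O(\ln n)$. Then whp $G_{n,p}$ satisfies*
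$$|\Delta-g|<1+\delta(1+g),\qquad\text{where } g:=\frac{e^{-np^2}\ln n}{2p^2}.$$

*Proof.* We may assume $\delta<1$. All $k$-sets have the same type, so we write $\lambda_k,\mu_k,\gamma_k$. By Lemma 3.2, $\ln F_k$ increases from negative to positive values over the critical sizes. Let $\kappa$ be the zero of its linear interpolation.

Suppose $|k-\kappa|=o(1/p)$. By Lemma 3.2 and (2.1), $\lambda_k=1/2+o(1)$, so $k$-sets are critical. Also $k\sim L/(2p)$ and $\mu_k\sim\mu_{\lceil\kappa\rceil}$. With $b:=p\mu_{\lceil\kappa\rceil}=\Theta(L^2)$, we obtain
$$\ln F_k=(1+o(1))\,b\,(k-\kappa),\qquad\gamma_k\sim bg. \tag{4.1}$$
Note that $g=o(1/p)$. Put $d:=\delta(1+g)$. We claim that whp
$$\kappa-\delta<\beta(\mathbf A^*)\le\lceil\kappa+\delta\rceil,\qquad \kappa-g-d<\beta(\mathbf D)\le\lceil\kappa-g+d\rceil. \tag{4.2}$$

The lower bounds follow from (4.1) and Corollary 3.3. The first upper bound follows from Proposition 3.4(a), as does the second when $g\le\delta/2$. When $g>\delta/2$, take $k=\lceil\kappa-g+d\rceil$. Then $\gamma_k\to\infty$ and $\ln F_k\ge-(1-\delta+o(1))\gamma_k$, so Proposition 3.4(b) applies.

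By (4.2), $|\Delta-g|<1+2\delta(1+g)$ whp. Since $\delta$ is arbitrary, the theorem follows. ∎

For example, if $np^2=t\ln n$ with fixed $1/2<t<1$, then $\Delta\sim n^{1-t}/(2t)$ in probability. If $np^2=\ln n+x$ with $x$ fixed and $e^{-x}/2$ is not an integer, then whp $\Delta$ is one of the two integers nearest to $e^{-x}/2$.

**Corollary 4.2.** *Let $p$ be as in Theorem 4.1, and write $np^2=\ln n+x_n$.*

1. *If $\limsup x_n<-\ln2$, then $\Delta\ge1$ whp.*
2. *If $x_n-2\ln\ln n\to\infty$, then $\Delta=0$ whp.*
3. *If $x_n-2\ln\ln n\to-\infty$, then $\Delta\ge1$ whp in $G_{n,\tilde p}$ for some $\tilde p$ with $n\tilde p^2=np^2+o(1)$.*
4. *If $\liminf x_n>-\ln2$, then $\Delta=0$ whp in $G_{n,\tilde p}$ for some $\tilde p$ with $n\tilde p^2=np^2+o(1)$.*

*Proof.* We have $g=e^{-x_n}L/(2(L+x_n))$. In part 1, $\liminf g>1$ and Theorem 4.1 applies. Part 2 is a case of Theorem 3.5.

For the other parts, fix $k=\lceil\kappa\rceil$ and vary the edge probability. Changing $np^2$ by $\pm\delta$ changes $kp$ by $\pm\Theta(\delta)$, and so multiplies $\lambda_k$ by $e^{\mp\Theta(\delta)}$. By Lemma 3.2, $\ln F_k$ then moves continuously from $-\Omega(\delta kL)$ to $\Omega(\delta kL)$. This remains true if $\delta\to0$ sufficiently slowly.

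In part 3, $\gamma_k=\Theta(L^2e^{-x_n})\to\infty$. Choose $\tilde p$ so that $\ln F_k=-\gamma_k/2$. Corollary 3.3 and Proposition 3.4(b) give $\beta(\mathbf D)\le k<\beta(\mathbf A^*)$ whp.

In part 4, $\limsup g<1$. Choose $\tilde p$ so that $\ln F_k=L$. Then $\beta(\mathbf A^*)\le k$ whp, and the new value of $\kappa$ is $k-o(1)$ by (4.1). So (4.2) gives $\beta(\mathbf D)>k-1$ whp. ∎

Part 3 shows that the term $\ln n+2\ln\ln n$ in Theorem 3.5 cannot be lowered by any amount that tends to infinity. Part 4 shows that the constant $-\ln2$ in part 1 is best possible.

## 5. The Gap in Random Networks with Multiple Communities

With several communities, a far pair matters only if one end may be selected and the other is hard to identify. In this section, $p_0:=\sqrt{L/n}$ and
$$n_i\sim\pi_in,\qquad P(i,j)\sim b_{ij}\,p_0,\qquad t_{ij}:=\sum_l\pi_lb_{il}b_{lj},$$
where the $\pi_i$ and $b_{ij}$ are positive constants. Let $\mathbf B=(b_{ij})$, and consider the linear program
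$$\text{minimize }\sum_lx_l\quad\text{subject to }\mathbf x\ge0\text{ and }(\mathbf{Bx})_i\ge\tfrac12\text{ for all }i. \tag{5.1}$$

**Theorem 5.1.** *Suppose that all $t_{ij}>1/2$, and that (5.1) and its dual have unique optimal solutions. Let $\mathbf x$ be the optimum of (5.1), and define*
$$\tau:=\max\Big\{\tfrac32-t_{il}-(\mathbf{Bx})_i\ :\ 1\le i,l\le c,\ x_l>0\Big\}.$$
*If $\tau<0$, then $\Delta=0$ whp. If $\tau>0$, then $\Delta=n^{\tau+o(1)}$ whp.*

*Proof.* Assumption (H) holds for some $\varepsilon$, and $\tau<1/2$. Let $I$ be the set of tight constraints at $\mathbf x$, and let $J$ be the support of $\mathbf x$.

For any fixed $\delta>0$, sets whose type is asymptotic to $(1+\delta)\mathbf xL/p_0$ have $\lambda\to0$. So $k_0\le(\sum_lx_l+o(1))L/p_0$. By Lemma 2.1(1), the type of a critical set, multiplied by $p_0/L$, satisfies the constraints of (5.1) up to $o(1)$. By uniqueness, it converges to $\mathbf x$.

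Hence every critical set $R$ has $n_iq_i=n^{1-(\mathbf{Bx})_i+o(1)}$. If $u(R)$ counts its nodes in communities outside $J$, then
$$n^{\tau-o(1)}\le\gamma(R)\le n^{\tau+o(1)}+u(R)\,n^{-\varepsilon/2}. \tag{5.2}$$

We next show that sets with large $u(R)$ are negligible. The dual of (5.1) maximizes $\frac12\sum_iw_i$ subject to $\mathbf w\ge0$ and $(\mathbf{Bw})_l\le1$. Every solvable linear program has a strictly complementary optimal pair [7]. So the dual optimum satisfies $w_i>0$ exactly for $i\in I$, and $(\mathbf{Bw})_l=1$ exactly for $l\in J$. The rows of the submatrix $\mathbf B_{I,J}$ are linearly independent, since a dependence would let us perturb $\mathbf w$ into another optimum.

Thus for each $l\notin J$ we can solve $\mathbf B_{I,J}\,\mathbf y=\mathbf B_{I,l}$, and then $\sum_jy_j=(\mathbf{Bw})_l<1$. Increase one coordinate of $\mathbf y$ until the sum is $1$, approximate by a rational vector with the same sum, and append the entry $-1$ in position $l$. Clearing denominators gives an integer vector $\mathbf d$, supported on $J\cup\{l\}$, with
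$$d_l<0,\qquad\sum_jd_j=0,\qquad(\mathbf{Bd})_i>0\ \text{ for all }i\in I.$$

Add $\mathbf d$ to a critical type with $k_l\ge|d_l|$. The size is unchanged. By Lemma 3.2 and (2.1), the increase in $\ln F$ and the decrease in $\mu$ both have the form
$$\sum_in_iq_i\,p_0\big((\mathbf{Bd})_i+o(1)\big).$$
This is positive and of order $L^2$, because the communities outside $I$ contribute $o(\mu)$ to $\mu$. In particular, the new type is critical, and the move can be repeated.

It follows that $F(R)\le F_k\,e^{-\Omega(u(R)L^2)}$ for every critical $k$-set with $u(R)\ge n^{\varepsilon/4}$. There are at most $n^c$ types, so (5.2) gives, uniformly in $k\le k_0$,
$$F'_k\le F_k\Big(\exp\big(n^{\tau+o(1)}+o(1)\big)-1\Big). \tag{5.3}$$
If $\tau<0$, the theorem follows from (3.7).

Let $\tau>0$, fix a small $\delta>0$, and let $k^*$ be the least $k$ with $F_k\ge1$. By (3.1), Corollary 3.3 and Proposition 3.4(a), whp $|\beta(\mathbf A^*)-k^*|\le L$.

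For $j=\lceil n^{\tau+\delta}\rceil$ we have $F_{k^*-j}\le2^{1-j}$. Then (5.3) and Corollary 3.3 give $\beta(\mathbf D)>k^*-j$ whp.

In the other direction, some critical $k^*$-set has $F\ge n^{-c}$, and hence $\lambda\le1/2+o(1)$. Delete $j=\lfloor n^{\tau-\delta}\rfloor=o(1/p)$ of its nodes. The remaining set $R$ is critical. By Lemma 3.2 and (5.2), $\ln F(R)\ge-O(jL^2)\ge-\gamma(R)/2$. Proposition 3.4(b) gives $\beta(\mathbf D)\le k^*-j$ whp. ∎

## 6. Illustration on a Two-Community Ensemble

Take two communities of equal size, with
$$P=\sqrt{\frac{\ln n}{n}}\begin{bmatrix}2&1\\1&1/2\end{bmatrix}.$$
Then $t_{11}=5/2$, $t_{12}=5/4$ and $t_{22}=5/8$. The unique optima are $\mathbf x=(1/2,0)$ and $\mathbf w=(0,1)$, so $\tau=-1/4$. Theorems 5.1 and 4.1 give the following comparison.

| Ensemble | Expected number of far pairs | $\Delta$, whp |
|---|---|---|
| The SBM above | $n^{11/8+o(1)}$ | $0$ |
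| $G_{n,p}$ with $np^2=\frac58\ln n$ | $n^{11/8+o(1)}$ | $(\frac45+o(1))\,n^{3/8}$ |

In the SBM, almost all far pairs lie inside the second community, while optimal resolving sets draw almost all their nodes from the first. The fraction of far pairs alone therefore does not indicate whether $\mathbf A^*$ can replace $\mathbf D$ without loss.

## 7. Conclusion and Future Directions

For linear-size communities and comparable edge probabilities, adjacency information gives the metric dimension exactly at half the number of common neighbors needed for diameter two. The Erdős–Rényi model shows that this cannot be improved, even in the $\ln\ln n$ term.

Several cases remain outside our results. We have not treated ensembles in which some pairs expect at most $(1/2+o(1))\ln n$ common neighbors, or in which edge probabilities have different orders of magnitude. Theorem 5.1 also leaves open the boundary case $\tau=0$ and programs with several optima. Finally, the proofs are not constructive, and we do not know whether an efficient algorithm can find the smaller resolving sets of Proposition 3.4(b).

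## References

[1] T. Bohman, L. Warnke, and E. Zhu, *Two-point concentration of the domination number of random graphs*, arXiv:2401.10486, 2024.

[2] B. Bollobás, D. Mitsche, and P. Prałat, *Metric dimension for random graphs*, Electron. J. Combin., 20 (2013); arXiv:1208.3801.

[3] J. Díaz, H. Hartle, and C. Moore, *The metric dimension of sparse random graphs*, Electron. J. Combin., 33 (2026); arXiv:2504.21244.

[4] A. Estrada-Moreno, Y. Ramírez-Cruz, and J. A. Rodríguez-Velázquez, *On the adjacency dimension of graphs*, arXiv:1501.04647, 2015.

[5] A. Frieze, R. Martin, J. Moncel, M. Ruszinkó, and C. Smyth, *Codes identifying sets of vertices in random networks*, Discrete Math., 307 (2007).

[6] R. Glebov, A. Liebenau, and T. Szabó, *On the concentration of the domination number of the random graph*, SIAM J. Discrete Math., 29 (2015).

[7] A. J. Goldman and A. W. Tucker, *Theory of linear programming*, in Linear Inequalities and Related Systems, Princeton University Press, 1956.

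[8] F. Harary and R. A. Melter, *On the metric dimension of a graph*, Ars Combin., 2 (1976).

[9] M. Jannesari and B. Omoomi, *The metric dimension of the lexicographic product of graphs*, Discrete Math., 312 (2012).

[10] G. Ódor and P. Thiran, *Sequential metric dimension for random graphs*, arXiv:1910.10116, 2019.

[11] P. J. Slater, *Leaves of trees*, Congr. Numer., 14 (1975).

[12] R. C. Tillquist and M. E. Lladser, *Multilateration of random networks with community structure*, arXiv:1911.01521, 2019.
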